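\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathscr A}
\newcommand{\B}{\mathscr B}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Hom}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\An}{\mathcal R}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\ddiv}{div\,div}

\title[The singular set of optimal two-phase designs]{The singular set of optimal two-phase designs: partial regularity for arbitrary materials and its sharpness}
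\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider designs made of two linear materials which minimize compliance plus interfacial area. The strain is given by a homogeneous differential operator of constant rank and arbitrary order. For every pair of positive definite tensors we prove that, outside a closed set of Hausdorff dimension strictly less than $N-1$, the interface is a $C^{2,\alpha}$-hypersurface and the stress is H\"older continuous on each side of it. This removes both structural hypotheses from a theorem of Arroyo-Rabasa and strengthens its conclusion.

We then show that no better dimension bound holds for all materials. For each $s<N-1$ there are two constant, positive definite quadratic forms in the gradient of a vector-valued map which admit a local minimizer whose singular set has dimension larger than $s$.
\end{abstract}

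\maketitle

\section{Introduction}

When two materials are to be arranged into the stiffest possible body, minimizing sequences usually mix them on ever finer scales \cite{KS,Mi}. A cost on the area of the interface restores existence, and it becomes meaningful to ask how smooth an optimal interface is. For two isotropic conductors much is known, largely because one of them is better than the other in every field. Elastic materials need not be comparable in this way. In a Kirchhoff plate, governed by $\ddiv(\sigma\nabla^2w)=f$, one material may resist bending better and the other twisting. The same happens for anisotropic media and for coupled fields. In this paper we determine how much regularity holds for an arbitrary pair of materials.

\subsection{Statement of the problem}
Let $N\ge2$ and let $\Omega\subset\R^N$ be a bounded Lipschitz domain. Let $\A=\sum_{|\alpha|=k}A_\alpha\partial^\alpha$ have constant coefficients $A_\alpha:\R^d\to Z$, where $Z$ is a Euclidean space. We assume that the symbol $\mathbb A(\xi)=\sum\xi^\alpha A_\alpha$ has constant rank on $\R^N\setminus\{0\}$. The materials are symmetric tensors $\sigma_1,\sigma_2$ on $Z$ with $M^{-1}\le\sigma_i\le M$. We put $c_i=\sigma_i^{-1}$. A subscript $A$, as in $\sigma_A$ or $c_A$, stands for the index $1$ on $A$ and the index $2$ off $A$.

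Arroyo-Rabasa \cite{AR} considers operators \emph{of gradient form}. These have injective symbol, satisfy a Korn inequality, and include $\nabla^k$ and the symmetrized gradient. For $f\in L^\infty$ let $w_A\in H^k_0(\Omega;\R^d)$ solve $\A^*(\sigma_A\A w_A)=f$. His problem is
\begin{equation}\label{P}
\min\Big\{\int_\Omega f\cdot w_A+\Per(A;\overline\Omega)\ :\ A\setminus\Omega=A_0\setminus\Omega\Big\}.\tag{P}
\end{equation}
We work with a local version of it, written in terms of the stress.

\begin{definition}[local solutions]
Let $F\in C^{0,1/2}_{\rm loc}(\Omega;Z)$. A field $\tau\in L^2_{\rm loc}(\Omega;Z)$ and a set $A$ of locally finite perimeter form a \emph{local solution} if $\A^*(\tau-F)=0$ and
\[
\int_{B'}c_A\tau\cdot\tau+\Per(A;B')\le\int_{B'}c_E(\tau+\psi)\cdot(\tau+\psi)+\Per(E;B')
\]
whenever $B'\Subset\Omega$ is a ball, $E\Delta A\Subset B'$, and $\psi\in L^2$ has compact support in $B'$ and $\A^*\psi=0$.
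\end{definition}

If $A$ solves \eqref{P}, then $(\sigma_A\A w_A,A)$ is a local solution. Indeed, every $\tau'$ with $\A^*\tau'=f$ satisfies
\[
\int_\Omega c_E\tau'\cdot\tau'\ge\int_\Omega2\tau'\cdot\A w_E-\sigma_E\A w_E\cdot\A w_E=\int_\Omega f\cdot w_E,
\]
with equality for $\tau'=\sigma_E\A w_E$. By interior elliptic estimates we may take $F=\A w_0$, where $\A^*\A w_0=f$.

We normalize $A$ so that $\partial A$ is the closure of the reduced boundary $\partial^*A$. The \emph{singular set} is $\Sigma=(\partial A\setminus\partial^*A)\cap\Omega$.

\subsection{Main results and background of the problem}
The main theorem of \cite{AR} states that a solution of \eqref{P} has $\mathcal H^{N-1}(\Sigma)=0$, that $\partial^*A$ is of class $C^{1,\eta/2}$ for some $\eta\in(0,1]$, and that for $k=1$ the strain is H\"older continuous up to $\partial^*A$. It has two hypotheses. One is a regularity property of the transmission problem across a hyperplane. The other, called (Reg), is a Morrey estimate in $L^{2,N-\delta}$, $\delta<1$, for minimizers of a relaxed double-well energy. Condition (Reg) holds for well-ordered materials, and its validity for non-ordered systems is left open in \cite{AR}. Our first result needs neither hypothesis.

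\begin{theorem}[partial regularity]\label{main}
There is $p=p(\A,M)>2$ such that every local solution, and in particular every solution of \eqref{P}, has the following properties.
\begin{enumerate}
\item The set $\Sigma$ is relatively closed and $\mathcal H^{N-p/2}(\Sigma)=0$. In particular $\dim_{\mathcal H}\Sigma<N-1$.
\item For every $\alpha<1/2$, $\partial^*A\cap\Omega$ is a $C^{2,\alpha}$-hypersurface, and $\tau$ is locally $C^{0,\alpha}$ in each phase up to this hypersurface.
\end{enumerate}
\end{theorem}

Since the materials are homogeneous, one might hope for a bound such as $N-8$, or at least $N-2$. Our second result shows that no uniform improvement on $N-1$ is possible.

\begin{theorem}[large singular sets]\label{sharp}
Let $N\ge2$ and $s<N-1$. There are an integer $d$, positive definite quadratic forms $Q_1,Q_2$ on $\R^{d\times N}$, and a pair $(v,A)$ which minimizes
\begin{equation}\label{vec}
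\int_{B_1\cap A}Q_1(\nabla v)+\int_{B_1\setminus A}Q_2(\nabla v)+\Per(A;B_1)
\end{equation}
with respect to all compactly supported perturbations, such that $\dim_{\mathcal H}\Sigma>s$.
\end{theorem}

\begin{remark}[scope of the examples]
The pair $(\nabla v,A)$ is a local solution with $\A^*=\curl$ and $F=0$. For $N=2$, the pair $(\nabla^\perp v,A)$ is a local solution with $\A=\nabla$, an operator of gradient form. The load then acts on the boundary, and not in the bulk as in \eqref{P}. Both $d$ and $M$ depend on $s$. We make no claim of sharpness for a fixed system, such as elasticity, or for well-ordered materials.
\end{remark}

In \cite{AR}, condition (Reg) serves to prove the upper bound $\int_{B_r}|\tau|^2\le Cr^{N-1}$, from which density estimates follow. We avoid both steps. An integral equation for $\tau$ gives higher integrability and the half-space estimates for all operators at once. The energy then decays wherever $A$ is close in measure to a half-space, and the points where the energy is large form a small set.

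Theorem \ref{sharp} takes two steps. The \emph{first step} is algebraic. We find two linear differential constraints, one for each phase, under which a certain flux can be absorbed at low cost only by a copy of a fixed domain with four holes. Such a copy sends a new flux into each hole, so an infinite cascade is forced. In the \emph{second step} we penalize the constraints. We do not identify the minimizers. We show instead that a minimizer which resembles the cascade in one ball does so in many smaller balls.

For scalar conductors, existence and $\mathcal H^{N-1}(\Sigma)=0$ are due to Ambrosio and Buttazzo \cite{AB}, and partial regularity to Lin \cite{Lin} and to Lin and Kohn \cite{LK}. De Philippis and Figalli \cite{DF} and Fusco and Julin \cite{FJ} proved $\dim_{\mathcal H}\Sigma<N-1$ for isotropic conductors. Our use of the decay near half-spaces and of higher integrability follows \cite{FJ}, where the upper bound is also used. More general scalar energies are treated in \cite{CFP,EL}, and partial regularity of the deformation for quasiconvex energies in \cite{CFP2}. Lamberti and Lemenant \cite{LL} show that $\Sigma$ is empty for planar isotropic conductors of ratio at most $4$. Piecewise Schauder estimates for higher-order systems with given interfaces can be found in \cite{DLX}. We know of no published lower bound for the size of $\Sigma$ comparable to Theorem \ref{sharp}.

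Section \ref{prelim} collects known facts, and Section \ref{reg} proves Theorem \ref{main}. Sections \ref{rigid} and \ref{size} carry out the two steps for Theorem \ref{sharp}.

\section{Notation and preliminaries}\label{prelim}

We write $\chi_E$ for the indicator function of $E$. In the plane, $\Pol_j$ denotes the polynomials of degree at most $j$, $\Hom_j$ the forms of degree $j$, and $\partial_\xi=\xi\cdot\nabla$.

\subsection{Operators of constant rank}
By \cite{Ra} there is a homogeneous operator $\B$ whose symbol satisfies $\ker\mathbb B(\xi)=\operatorname{im}\mathbb A(\xi)$ for $\xi\ne0$. The orthogonal projection $\Pi(\xi)$ onto this space is smooth, even and $0$-homogeneous. We denote the associated Fourier multiplier by $\Pi$. For $\zeta\in C_c^\infty(B_1)$,
\begin{equation}\label{loc}
\begin{aligned}
\|\Pi(\zeta\psi)\|_{H^1}&\le C_\zeta\|\psi\|_{L^2(B_1)}&&\text{if }\A^*\psi=0\text{ in }B_1,\\
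\|(1-\Pi)(\zeta\psi)\|_{H^1}&\le C_\zeta\|\psi\|_{L^2(B_1)}&&\text{if }\B\psi=0\text{ in }B_1.
\end{aligned}
\end{equation}
In the first case $\A^*(\zeta\psi)=\sum_{|\alpha|<k}\partial^\alpha(\zeta_\alpha\psi)$ with $\zeta_\alpha\in C_c^\infty(B_1)$, and $|\mathbb A(\xi)^Tz|\ge c|\xi|^k|\Pi(\xi)z|$. The estimate follows from Plancherel's theorem. The second case is the same.

As in the theory of composites \cite{Mi}, we attach to a measurable set $E$ the operator
\[
T_E=\Pi+M^{-1}(1-\Pi)c_E=1-(1-\Pi)(1-c_E/M).
\]
Here $|1-c_E/M|\le1-M^{-2}$. By interpolation, the norm of $1-\Pi$ on $L^p$ is at most $1+o(1)$ as $p\to2$. We can therefore fix $p=p(\A,M)\in(2,2+2/N)$ such that the Neumann series for $T_E^{-1}$ converges on both $L^2$ and $L^p$, uniformly in $E$. This is the argument of Meyers \cite{Me}.

We shall also use the \emph{iteration lemma} \cite[Ch.~III, Lemma 2.1]{Gi}. Let $\phi\ge0$ be nondecreasing, let $0<b<a$, and suppose that $\phi(s)\le C((s/r)^a+\e)\phi(r)+C'r^b$ for $s\le r\le r_0$. If $\e\le\e(C,a,b)$, then $\phi(s)\le C(C,a,b)\,s^b(r_0^{-b}\phi(r_0)+C')$.

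\subsection{Sets of finite perimeter}\label{gmt}
We use the following facts; see \cite{Ma} for background.

(a) \emph{Almost minimizers} \cite{Ta}. Suppose that $\Per(A;B_r(x))\le\Per(E;B_r(x))+Cr^{N-1+2\alpha}$, with $0<\alpha<1/2$, for all small balls in an open set and all $E\Delta A\Subset B_r(x)$. In that open set, $\partial^*A$ is a $C^{1,\alpha}$-hypersurface, relatively open in $\partial A$, and $\mathcal H^s(\partial A\setminus\partial^*A)=0$ for all positive $s>N-8$.

(b) \emph{Flatness.} Let $\fl_A(x,r)=\inf_Hr^{-N}|(A\Delta H)\cap B_r(x)|$, where $H$ ranges over all affine half-spaces. If $E$ minimizes perimeter in $B_1$ and $\fl_E(0,1)\le\e_0(N)$, then $\fl_E(0,\theta)\le C\theta\fl_E(0,1)$ for $\theta\le1/8$. This is De Giorgi's theorem together with interior estimates for minimal graphs. Sets which minimize perimeter in $B_1$ up to errors tending to zero subconverge in measure to a perimeter minimizer.

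(c) \emph{Components} \cite{ACMM}. A set $C$ of finite perimeter is \emph{indecomposable} if it has no partition into two sets of positive measure whose perimeters add up to $\Per(C)$. Every set of finite perimeter is a countable disjoint union of indecomposable \emph{components}, whose reduced boundaries partition its own up to $\mathcal H^{N-1}$-null sets. The reduced boundary of a bounded planar component is, up to an $\mathcal H^1$-null set, a countable union of rectifiable Jordan curves. An $H^1_{\rm loc}$ function whose gradient vanishes a.e.\ on an indecomposable set is a.e.\ constant on it \cite{DM}.

\subsection{Two planar operators}\label{planar}
For $2\times2$ matrix fields let $\ddiv\Psi=\sum\partial_i\partial_j\Psi_{ij}$. The field $\Gamma(x)=x\otimes x/(2\pi|x|^2)$ satisfies $\ddiv\Gamma=\delta_0$. Let $V$ be a bounded Lipschitz domain and let $f\in H_0^m(V)$ be orthogonal to $\Pol_1$. Two applications of Bogovski\u\i's theorem \cite[Section III.3]{Ga} give
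\begin{equation}\label{bog}
\Psi\in H_0^{m+2}(V),\qquad\ddiv\Psi=f,\qquad\|\Psi\|_{H^{m+2}}\le C\|f\|_{H^m}.
\end{equation}
The constant is uniform for the annuli $B_t\setminus\overline B_{4/5}$, $9/10\le t\le1$.

For a symmetric tensor field $h=(h_\alpha)_{|\alpha|=j}$ put $\curl h=(\partial_1h_{\alpha+e_2}-\partial_2h_{\alpha+e_1})_{|\alpha|=j-1}$. On a disk, $\curl h=0$ if and only if $h$ is a $j$-th gradient. The symbol of $\curl$ is onto. Hence there is a kernel $\mathsf N$, smooth off the origin and homogeneous of degree $-1$, such that $\curl(\mathsf N*f)=f$ and $\|\mathsf N*f\|_{H^1(B_1)}\le C\|f\|_{L^2}$ for $f$ supported in $\overline B_1$.

\section{Partial regularity: proof of Theorem \ref{main}}\label{reg}

The theorem is local, so we assume $F\in C^{0,1/2}(\overline\Omega)$. Constants $C$ depend on $\A$ and $M$, and constants $C_F$ also on $F$. The variations $\psi=\B^*\varphi$, $\varphi\in C_c^\infty$, show that
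\begin{equation}\label{EL}
\A^*(\tau-F)=0,\qquad\B(c_A\tau)=0.
\end{equation}
The three lemmas below use only these equations. Put $\phi(x,r)=\int_{B_r(x)}|\tau|^2$.

\begin{lemma}[higher integrability]\label{meyers}
If \eqref{EL} holds in $B_1$, then $\|\tau\|_{L^p(B_{1/2})}\le C(\|\tau\|_{L^2(B_1)}+\|F\|_{L^\infty})$.
\end{lemma}

\begin{proof}
For a cut-off $\zeta$ we have $T_A(\zeta\tau)=\Pi(\zeta(\tau-F))+\Pi(\zeta F)+M^{-1}(1-\Pi)(\zeta c_A\tau)$. By \eqref{loc} and the embedding $H^1\subset L^p$, this is controlled in $L^2\cap L^p$. Now invert $T_A$.
\end{proof}

For a half-space $H$ with normal $\nu$, consider the matrix field
\[
R_H=1-(1-\Pi(\nu))(1-c_H/M).
\]
It is constant on each side of $\partial H$, and $|R_H^{-1}|\le M^2$. Call $\psi$ an \emph{$H$-solution} if $\A^*\psi=0$ and $\B(c_H\psi)=0$. For $b\in Z$, the field $\psi=R_H^{-1}b$ is an $H$-solution: it depends only on $x\cdot\nu$, and both $\Pi(\nu)\psi$ and $(1-\Pi(\nu))c_H\psi$ are constant. The quantity $R_H\psi$ takes the place of the tangential gradient and normal flux used in \cite{Lin,AR}.

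\begin{lemma}[half-space regularity]\label{half}
Every $H$-solution in $B_1$ satisfies $\|R_H\psi\|_{C^{0,1/2}(B_{1/2})}\le C\|\psi\|_{L^2(B_1)}$.
\end{lemma}

\begin{proof}
Let $X^j$ be the space of functions whose derivatives parallel to $\partial H$, of every order, lie in $H^j(\R^N)$. By \eqref{loc}, $T_H(\zeta\psi)\in H^1$. Since $T_H^{-1}$ commutes with tangential translations, the tangential gradient of $\zeta\psi$ is in $L^2$. Tangential derivatives of $\psi$ are again $H$-solutions. By induction, $\zeta\psi\in X^0$ and $T_H(\zeta\psi)\in X^1$, with bounds.

Let $\xi'$ be the tangential part of $\xi$. As $\Pi$ is smooth and even, $|\xi|\,|\Pi(\xi)-\Pi(\nu)|\le C|\xi'|$. Hence $T_H-R_H=(\Pi-\Pi(\nu))(1-c_H/M)$ maps $X^0$ into $X^1$. We conclude that $R_H\zeta\psi\in X^1\subset C^{0,1/2}$.
\end{proof}

\begin{lemma}[decay]\label{decay}
Let $B_r(x)\subset\Omega$, let $H$ be a half-space, and set
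\[
o(r)=\min_{b\in Z}\int_{B_r(x)}|\tau-R_H^{-1}b|^2,\qquad\mathrm{Err}(r)=C\int_{(A\Delta H)\cap B_r(x)}|\tau|^2+C_Fr^{N+1}.
\]
Then, for $s\le r$,
\begin{align}
o(s)&\le C(s/r)^{N+1}o(r)+\mathrm{Err}(r),\label{osc}\\
\phi(x,s)&\le C\big((s/r)^N+\fl_A(x,r)^{1-2/p}\big)\phi(x,r)+C_Fr^N.\label{en}
\end{align}
\end{lemma}

\begin{proof}
With $\chi=\chi_{B_r(x)}$, define $\tau_1\in L^2(\R^N;Z)$ by
\[
T_H\tau_1=\Pi\big(\chi(F-F(x))\big)+M^{-1}(1-\Pi)\big(\chi(c_H-c_A)\tau\big).
\]
Then $\|\tau_1\|_{L^2}^2$ is bounded by a quantity of the form $\mathrm{Err}(r)$. Applying $\A^*$ and $\B$ shows that $\tau-\tau_1$ is an $H$-solution in $B_r(x)$. Lemma \ref{half} for $\tau-\tau_1-R_H^{-1}b$ gives \eqref{osc}. For $b=0$ it also gives $\phi(x,s)\le C(s/r)^N\phi(x,r)+\mathrm{Err}(r)$. Use this with $r/2$ in place of $r$, and note that H\"older's inequality and Lemma \ref{meyers} yield
\begin{equation}\label{hol}
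\int_{(A\Delta H)\cap B_{r/2}(x)}|\tau|^2\le C\Big(\frac{|(A\Delta H)\cap B_r(x)|}{r^N}\Big)^{1-2/p}\big(\phi(x,r)+C_Fr^N\big).
\end{equation}
This proves \eqref{en}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $D(x,r)=r^{1-N}\phi(x,r)$. Comparison with $(\tau,E)$ gives
\begin{equation}\label{dev}
\Per(A;B_r(x))\le\Per(E;B_r(x))+MD(x,r)r^{N-1}\qquad\text{if }E\Delta A\Subset B_r(x).
\end{equation}

\noindent\textbf{Smallness propagates.} We claim that there are $\theta,\e_1,\e_2>0$ such that, if $B_r(x)\Subset\Omega$ and
\begin{equation}\label{small}
\fl_A(x,r)<\e_1,\qquad D(x,r)+\sqrt r<\e_2,
\end{equation}
then $\fl_A(x,\theta r)<\e_1$ and $D(x,\theta r)+\sqrt{\theta r}\le\theta^{1/4}(D(x,r)+\sqrt r)$.

Choose $\theta$ small, and then $\e_1\le\e_0$ with $\e_1^{1-2/p}\le\theta^N$. By \eqref{en}, $D(x,\theta r)\le\theta^{1/2}D(x,r)+C_F\theta^{1-N}r$, which gives the second assertion for small $\e_2$. If the first one failed along a sequence $\e_2\to0$, then by \eqref{dev} the rescaled sets would subconverge to a perimeter minimizer $E$ with $\fl_E(0,1)\le\e_1\le\fl_E(0,\theta)$. This contradicts \S\ref{gmt}(b).

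Let $\Omega_0$ be the set of points at which \eqref{small} holds for some $r$. The same $r$ works at nearby points. So $\Omega_0$ is open, and $D(x,s)=O(s^{1/4})$ locally uniformly in $\Omega_0$. By \eqref{dev}, the conclusions of \S\ref{gmt}(a) hold in $\Omega_0$ with $\alpha=1/8$.

If $x\in\partial^*A$, then $\fl_A(x,r)\to0$. By \eqref{en} and the iteration lemma, $D(x,r)\to0$. Hence $\partial^*A\cap\Omega\subset\Omega_0$, and $\Sigma$ is relatively closed.

\medskip\noindent\textbf{The singular set.} Put $s=N-p/2$. We already know that $\mathcal H^s(\Sigma\cap\Omega_0)=0$. Since $D(x,r)^{p/2}\le Cr^{-s}\int_{B_r(x)}|\tau|^p$ and $|\tau|^p\in L^1_{\rm loc}$, we have $D(x,r)\to0$ for $\mathcal H^s$-a.e.\ $x$. It remains to treat $\Sigma_0=\{x\in\Omega\setminus\Omega_0:D(x,r)\to0\}$, for which we use Federer's blow-up argument.

If $\mathcal H^s(\Sigma_0)>0$, there are $x\in\Sigma_0$ and $r_j\to0$ with $\mathcal H^s_\infty(\Sigma_0\cap B_{r_j/2}(x))\ge cr_j^s$. The sets $(A-x)/r_j$ subconverge in $B_1$ to a perimeter minimizer $E$. Suppose that $x+r_jy_j\in\Sigma_0$ and $y_j\to y\in\overline B_{1/2}$. Then $y$ is a singular point of $\partial E$. Otherwise $\fl_E(y,t)<\e_1$ for some small $t$, and \eqref{small} would hold at $(x+r_jy_j,tr_j)$ for large $j$. By upper semicontinuity of $\mathcal H^s_\infty$, the singular set of $E$ has positive $\mathcal H^s$-measure. This contradicts \S\ref{gmt}(a) and proves (1).

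\medskip\noindent\textbf{Regularity of the stress.} Near a point of $\partial^*A$ we have $\fl_A(x,r)=O(r^{1/8})$ uniformly. By \eqref{en}, $\phi(x,r)=O(r^{N-\delta})$ there for every $\delta>0$. For $x\in\partial A$ let $H$ be the tangent half-space. By \eqref{hol}, $\mathrm{Err}(r)=O(r^{N+2\alpha})$ for some small $\alpha>0$, and \eqref{osc} gives $o(r)=O(r^{N+2\alpha})$.

The optimal $b$ satisfies $|b|^2=O(r^{-\delta})$, and $|(A\Delta H)\cap B_r(x)|=O(r^{N+1/8})$. Hence the mean square oscillations of $\tau$ on $B_r(x)\cap A$ and on $B_r(x)\setminus A$ are $O(r^{2\alpha})$. For balls inside one phase, \eqref{osc} applies with $H$ containing or missing the ball. Campanato's criterion now shows that $\tau$ is $C^{0,\alpha}$ up to the interface on each side. Call its traces $\tau^\pm$.

\medskip\noindent\textbf{Regularity of the interface.} In a small ball $B'$, write $A$ as the subgraph of a function $\varphi$. Let $A_t$ be the subgraph of $\varphi+t\eta$, where $\eta$ is smooth with small support. Let $\tau_t$ minimize $\int_{B'}c_{A_t}\tau'\cdot\tau'$ over the $L^2$-closure of the admissible fields $\tau'=\tau+\psi$. The two Euler equations, tested with $\tau_t-\tau$, show that $\tau_t\to\tau$ in $L^2$ and that
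\[
\int_{B'}c_{A_t}\tau_t\cdot\tau_t-\int_{B'}c_A\tau\cdot\tau=\int_{B'}(c_{A_t}-c_A)\tau_t\cdot\tau.
\]
The previous step used only \eqref{EL} and the $C^{1,1/8}$ norm of the interface, so it applies to $\tau_t$ uniformly in $t$. Thus on $A_t\Delta A$ one of $\tau,\tau_t$ is uniformly close to $\tau^+$ and the other to $\tau^-$. The right-hand side is therefore $t\int\eta\,(c_1-c_2)\tau^+\cdot\tau^-\,dx'+o(t)$, and minimality gives
\[
\operatorname{div}\frac{\nabla\varphi}{\sqrt{1+|\nabla\varphi|^2}}=(c_1-c_2)\tau^+\cdot\tau^-.
\]
By Schauder theory, $\varphi\in C^{2,\alpha}$. Now $\tau$ is bounded and $|(A\Delta H)\cap B_r(x)|=O(r^{N+1})$. Hence $\mathrm{Err}(r)=O(r^{N+1})$, and the last two steps can be repeated with any $\alpha<1/2$.
\end{proof}

\section{A rigid pair of materials}\label{rigid}

From now on $N=2$ and $B=B_1$. Fix $\rho\in(0,1/4)$ and put
\[
m=12,\qquad\beta=\frac2{2m+3},\qquad\kappa=\rho^{1/\beta}.
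\]

\subsection{Definition of the materials}
Let $z_1,\dots,z_4$ be the points $\pm\frac25e_1,\pm\frac25e_2$. Let $q_0\in\Pol_{10}$ be the product of the equations of the five disjoint circles $\partial B_{0.68}$ and $\partial B_{0.26}(z_i)$. Let $\ell_1,\dots,\ell_m$ be affine functions whose zero lines are pairwise non-parallel, with no three concurrent. Put
\[
q=\ell_1\cdots\ell_m+\lambda_0q_0.
\]
We fix $\lambda_0$ so large that $\{q=0\}\cap B$ consists of five smooth Jordan curves close to the circles. They bound domains $O_0\Subset B_{7/10}$ and $O_i\supset\overline B_{1/4}(z_i)$, $1\le i\le4$. The finitely many bounded components of $\{q\ne0\}$ are called \emph{chambers}. Among them are $O_1,\dots,O_4$ and
\[
S=O_0\setminus(\overline O_1\cup\dots\cup\overline O_4).
\]
Set $c_*=\frac{2m+3}{2m+2}\Per(S)$ and $G=c_*/(1-4\rho)$.

Given $K>0$, there is a polynomial $u_0$, divisible by $q^m$, such that
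\begin{equation}\label{mom}
\int_{O_0}u_0\varphi=\varphi(0),\qquad\int_{O_i}u_0\varphi=\kappa\varphi(z_i)\qquad(\varphi\in\Pol_1,\ 1\le i\le4),
\end{equation}
$u_0$ has integral zero on each chamber outside $O_0$, and $\int_X|\nabla^mu_0|^2>K\int_S|\nabla^mu_0|^2$ for every chamber $X\ne S$. To see this, first find a smooth function with these properties, compactly supported in the union of the chambers. The inequalities are achieved by adding large bumps with vanishing moments. Then approximate its quotient by $q^m$ by polynomials in $C^m$. The finitely many linear conditions are independent, so a small polynomial correction restores them.

Define $a>0$ by $a\int_S|\nabla^mu_0|^2=\Per(S)/(2m+2)$. For a nonempty union of chambers $X$ and $r_C\ne0$, consider
\begin{equation}\label{act}
C=x_C+r_CX,\qquad u_C(x)=\Phi_C\,r_C^{-2}\,u_0\big((x-x_C)/r_C\big).
\end{equation}
We call $C$ a \emph{frame} if $X=S$ and a \emph{block} otherwise. The \emph{holes} of a frame are the sets $x_C+r_CO_i$, $1\le i\le4$. We have
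\[
a\int_C|\nabla^mu_C|^2+\Per(C)=a\Phi_C^2|r_C|^{-2m-2}\int_X|\nabla^mu_0|^2+|r_C|\Per(X).
\]
Minimizing in $r_C$, and fixing $K$ large enough, we obtain
\begin{equation}\label{cost}
a\int_C|\nabla^mu_C|^2+\Per(C)\ge
\begin{cases}c_*|\Phi_C|^\beta&\text{for a frame},\\2G|\Phi_C|^\beta&\text{for a block}.\end{cases}
\end{equation}
For a frame, equality holds exactly when $|r_C|=|\Phi_C|^\beta$. The integrals of $u_0$ over the chambers are nonnegative and have sum $1$, so $|\int_Cu_C|\le|\Phi_C|$ in all cases.

Choose a polynomial matrix $\Psi_0$ with $\ddiv\Psi_0=u_0$ and an integer $n\ge\max\{2m^2,\deg\Psi_0\}$. Let $I=q\Pol_{n-m}\subset\Pol_n$. The unknown is $v=(g,h)$, with the following components.
\begin{itemize}
\item The field $g$ takes values in the dual of $\Pol_n$, and $g[P]$ is its value on $P$. We use coordinates $g=(g',g'')$, where $g'$ lists the values on a basis of $I$ and $g''$ those on a basis of a complement.
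\item The field $h=(h_\alpha)_{|\alpha|=m+1}$ has entries in $\R^{2\times2}$. We put $U=\tr h$, where $\tr$ is the linear map such that $\tr\nabla^{m+1}\Psi=\nabla^{m-1}\ddiv\Psi$.
\end{itemize}
Consider the system
\begin{equation}\label{V}
\partial_1g[\partial_2P]-\partial_2g[\partial_1P]=0\qquad\text{for all }P\in\Pol_{n+1}.
\end{equation}
Let $\mathsf V\nabla g$ list the left-hand sides for a basis of $\Pol_{n+1}$. We define linear maps $L_1,L_2$ by
\[
L_1\nabla v=\big(\curl h,\ \mathsf V\nabla g,\ \nabla(h-g[\nabla^{m+1}\Psi_0])\big),\qquad
L_2\nabla v=\big(\curl h,\ \nabla g',\ \nabla U\big).
\]
The materials of Theorem \ref{sharp} will be
\begin{equation}\label{Q}
Q_i(\nabla v)=a|\nabla U|^2+\Lambda|L_i\nabla v|^2+\e|\nabla v|^2,\qquad0<\e<1<\Lambda.
\end{equation}
In the rest of this section we study the constraint $L_A\nabla v=0$.

\subsection{Polynomial rigidity}
Let $g$ be a smooth solution of \eqref{V} in a disk. The map $(R_1,R_2)\mapsto\partial_1g[R_1]+\partial_2g[R_2]$ vanishes on divergence-free pairs, so it factors through the divergence. Thus $\partial_ig[P]=g_1[\partial_iP]$, where $g_1$ solves \eqref{V} with $n-1$ in place of $n$. By induction $g$ is a polynomial, and Taylor's formula gives
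\begin{equation}\label{taylor}
g[P](x)=\sum_{e=0}^n\frac1{e!}\,\mu_e(\partial_x^eP),\qquad\mu_e\in\Pol_{n-e}^*.
\end{equation}
Here $\partial_x$ is the derivative in the fixed direction $x$.

The next lemma is an analogue of the piecewise rigidity theorem of \cite{CGP}.

\begin{lemma}[rigidity on components]\label{slice}
Let $g$ be of class $H^1$ in a disk, and let it satisfy \eqref{V} a.e.\ on an indecomposable subset $C$. Then $g$ agrees a.e.\ on $C$ with a polynomial solution.
\end{lemma}

\begin{proof}
If $\partial_\xi P=0$, then $P\xi$ is divergence-free, so $\partial_\xi g[P]=0$ a.e.\ on $C$. Say that $x$ \emph{sees} $y$ if almost all of the segment $[x,y]$ lies in $C$. For a.e.\ such pair,
\begin{equation}\label{see}
g[P](x)=g[P](y)\qquad\text{whenever }\partial_{y-x}P=0.
\end{equation}
Almost every line meets $C$ in finitely many intervals, so a.e.\ $y\in C$ is seen from a set of positive area.

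Let $X\subset C$ have positive area. By Fubini's theorem there are distinct points $x_0,\dots,x_n$ such that \eqref{see} holds for all pairs $(x_i,y)$ with $y$ in a subset of $X$ of positive area. The kernels of $\partial_\xi$ for $n+1$ distinct directions span $\Pol_n$. So on this subset $g(y)$ is a rational function of $y$. The rational function satisfies \eqref{V} on a set of positive area, hence identically, and is therefore a polynomial solution. By exhaustion, $C$ is a.e.\ a countable union of sets $C_i$ on which $g$ equals distinct polynomial solutions $g^{(i)}$.

Along a line with direction $\xi$, the restriction of $g^{(i)}$ to $\ker\partial_\xi$ is constant. For $i\ne j$ the two constants differ on a.e.\ line, since otherwise they would agree on all lines by analyticity, and $g^{(i)}=g^{(j)}$. On a.e.\ line, the restriction of $g$ to $\ker\partial_\xi$ is constant along each interval of $C$. Hence each such interval lies a.e.\ in a single $C_i$. Crofton's formula gives $\Per(C_i)+\Per(C\setminus C_i)=\Per(C)$, so $C=C_i$ for some $i$.
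\end{proof}

\begin{lemma}[rigidity of the shape]\label{alg}
Let $g$ be a polynomial solution of \eqref{V} of degree at least $m$. Suppose that each $g[P]$, $P\in I$, is constant on a Jordan curve $\gamma$. Then there are $c\ne0$, $r\ne0$ and $x_0$, depending only on $g$, such that
\[
\gamma\subset x_0+r\{q=0\},\qquad\deg(g-g^0)<m,\qquad\text{where }g^0[P](x)=cP\big((x-x_0)/r\big).
\]
\end{lemma}

\begin{proof}
Let $\bar\ell_i$ be the linear part of $\ell_i$, let $\xi_i$ span its kernel, and let $\bar q=\prod\bar\ell_i$. Call $f\in\Hom_j$ a \emph{leading form} of a space of polynomials if that space meets $f+\Pol_{j-1}$. If $b$ is a form of degree at most $e$, and $\xi\in\mathbb C^2$ satisfies $b(\xi)\ne0$, then division with remainder gives $\partial_\xi^e(b\,\Hom_{j+e-\deg b})=\Hom_j$. We apply this with $b=\bar q$ and $b=\bar q/\bar\ell_i$ and obtain three facts.
\begin{enumerate}
\item[(i)] If $e\ge m$ and $\bar q(\xi)\ne0$, then $\partial_\xi^eI=\Pol_{n-e}$ after complexification.
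\item[(ii)] If $e\ge m-1$ and $1\le j\le n-e$, every element of $\bar\ell_i\Hom_{j-1}$ is a leading form of $\partial_{\xi_i}^eI$.
\item[(iii)] If $m\le e<n$, any three of the spaces $\partial_{\xi_i}^eI$ span $\Pol_{n-e}$.
\end{enumerate}
For (iii), note that $\deg q_0=m-2$. So for $R\in\Hom_{e+1-m}$ the polynomial $\partial_{\xi_i}^e(qR)$ is a constant multiple of $\ell_i$, and by (ii) we get $\ell_i\in\partial_{\xi_i}^eI$. Three of the $\ell_i$ span $\Pol_1$, and (ii) supplies all leading forms of higher degree.

\medskip\noindent\textbf{The degree of $g$ is $n$.} Let $c_P$ be the value of $g[P]$ on $\gamma$, and let $e\ge m$ be the largest index with $\mu_e\ne0$ in \eqref{taylor}. By (i), the forms $f_P(x)=\mu_e(\partial_x^eP)$, $P\in I$, are not all zero. Let $\tilde q$ be the greatest common divisor of the polynomials $g[P]-c_P$. The quotients have finitely many common zeros, so $\gamma\subset\{\tilde q=0\}$.

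The top-degree part of $\tilde q$ divides every $f_P$. By (i), its linear factors are among the $\bar\ell_i$. None is repeated. Indeed, a double factor $\bar\ell_i$ would make $\mu_e$ vanish on $\partial_\eta\partial_{\xi_i}^{e-1}I$ for $\eta$ transversal to $\xi_i$. This space is all of $\Pol_{n-e}$, by (ii) and because $\partial_\eta(\bar\ell_i\Hom_j)=\Hom_j$.

A line, a pair of lines or a hyperbola contains no Jordan curve, so at least three of the $\bar\ell_i$ occur. For each of them $\mu_e$ vanishes on $\partial_{\xi_i}^eI$. Now (iii) forces $e=n$.

\medskip\noindent\textbf{The remainder has low degree.} Normalize $\mu_n(1)=1$. Define $r$ and $x_0$ by $\mu_{n-1}(1)=r$ and $\mu_{n-1}(x_i)=-(x_0)_i$. For $P\in\Pol_j$ the expression $r^jP((x-x_0)/r)$ is polynomial in $r$, so it makes sense for $r=0$ too. In this way define
\[
g^0[P]=r^nP((x-x_0)/r),\qquad q^0=r^mq((x-x_0)/r).
\]
Then $g-g^0$ solves \eqref{V} and has degree at most $n-2$. Let now $e=\max\{\deg(g-g^0),m-1\}$, and let $\mu$ be the $e$-th functional in the expansion \eqref{taylor} of $g-g^0$.

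Suppose that $\bar\ell_i$ occurs in the top-degree part of an irreducible factor of $\tilde q$. It is a simple factor, so by the implicit function theorem that irreducible factor vanishes on a branch $x(\lambda)=\lambda\xi_i+O(1)$, $\lambda\to\infty$, with $x(\lambda)-\lambda\xi_i$ analytic in $1/\lambda$. Let $P=qR\in I$, and let $\bar R$ be the part of $R$ of degree $n-m$. Along the branch,
\begin{equation}\label{branch}
q^0(x(\lambda))\,\lambda^{n-m}\big(\bar R(\xi_i)+o(1)\big)+\lambda^e\Big(\frac1{e!}\mu(\partial_{\xi_i}^eP)+o(1)\Big)=c_P.
\end{equation}
Taking $\bar R(\xi_i)\ne0$, we find
\begin{equation}\label{contact}
q^0(x(\lambda))=O(\lambda^{e+m-n}).
\end{equation}
Inserting this in \eqref{branch} shows that $\mu(\partial_{\xi_i}^e(qR))=0$ whenever $\bar R(\xi_i)=0$.

Assume $e\ge m$. Taking $R\in\Pol_{n-m-1}$ and using (iii) with $n-1$ in place of $n$, we see that $\mu$ vanishes on $\Pol_{n-e-1}$. Taking $R\in\bar\ell_i\Hom_{n-m-1}$, we then see that it vanishes on $\bar\ell_i^{\,2}\Hom_{n-e-2}$. Three of the $\bar\ell_i^{\,2}$ span $\Hom_2$, so $\mu=0$, a contradiction. Hence $e=m-1$.

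\medskip\noindent\textbf{The curve.} By \eqref{contact}, each irreducible factor of $\tilde q$ meets $q^0$ at a point at infinity with multiplicity at least $n-m+1>m^2$. Both curves have degree at most $m$, so by B\'ezout's theorem the factor divides $q^0$. Thus $\gamma\subset\{q^0=0\}$. For $r=0$ this set is a union of concurrent lines and contains no Jordan curve. Hence $r\ne0$.
\end{proof}

\subsection{Exact configurations}
Let $t\le1$. An \emph{exact configuration} in $B_t$ consists of $v\in H^1(B_t)$ and a set $A\subset B_t$ of finite perimeter in $\R^2$ such that
\[
L_A\nabla v=0\ \text{a.e.},\qquad g'\in H_0^1(B_t),\qquad h=\nabla^{m+1}\Psi\ \text{ with }\ u:=\ddiv\Psi\in H_0^m(B_t).
\]
Its \emph{energy} is $\E(v,A)=a\int|\nabla^mu|^2+\Per(A)$. It has \emph{charge} $(\Phi,z)$ if $\int u\varphi=\Phi\varphi(z)$ for all $\varphi\in\Pol_1$.

\begin{proposition}[structure]\label{struct}
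In an exact configuration, $u=\sum u_C\chi_C$, where the sum runs over a family of components of $A$, each of the form \eqref{act}. If $C$ is a frame of this family, then for $\varphi\in\Pol_1$ and $1\le i\le4$,
\begin{equation}\label{flux}
\int_{x_C+r_CO_0}u\varphi=\Phi_C\varphi(x_C),\qquad\int_{x_C+r_CO_i}u\varphi=\kappa\Phi_C\varphi(x_C+r_Cz_i).
\end{equation}
\end{proposition}

\begin{proof}
Let $C$ be a component of $A$, let $g_C$ be the polynomial given by Lemma \ref{slice}, and let $\gamma$ be one of the Jordan curves of $\partial^*C$. For $P\in I$, the function $g[P]$, extended by zero, is constant on each component of $\R^2\setminus A$. Comparing traces, we see that $g_C[P]$ takes only countably many values on $\gamma$ outside an $\mathcal H^1$-null set. Being Lipschitz, it maps $\gamma$ onto a connected null set. So it is constant on $\gamma$.

If $\deg g_C<m$, put $g^0=0$. Otherwise take $g^0$ from Lemma \ref{alg}. In the latter case all boundary curves of $C$ lie in $x_0+r\{q=0\}$, so up to a null set $C=x_0+rX$ for a union of chambers $X$.

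The entries of $\nabla^{m-1}u_0$ lie in $I$. Hence in both cases $(g_C-g^0)[\nabla^{m-1}u_0]$ is constant on $\gamma$. By \eqref{V} it is curl-free, so it equals $\nabla^{m-1}y$ for some $y\in\Pol_{2m-2}$. Integrating along $\gamma$ and subtracting from $y$ an element of $\Pol_{m-1}$, we may assume that $y$ vanishes to order $m$ on $\gamma$. Every line through a point inside $\gamma$ meets $\gamma$ twice, so $y=0$.

On $C$ we therefore have $\nabla^mu=\nabla g[\nabla^{m-1}u_0]=\nabla g^0[\nabla^{m-1}u_0]$. This is zero in the first case. In the second it equals $\nabla^mu_C$, with $x_C=x_0$, $r_C=r$ and $\Phi_C=cr^{m+1}$. Since $q^m$ divides $u_0$, we have $u_C\chi_C\in H^m$ and $\nabla^m(u_C\chi_C)=\chi_C\nabla^mu_C$. Also $\nabla^mu=0$ a.e.\ off $A$. Hence $u=\sum u_C\chi_C$ in $H_0^m(B_2)$.

A frame $C$ is open and connected, and $h-g[\nabla^{m+1}\Psi_0]$ is constant on it. So $\Psi$ agrees on $C$ with a polynomial $\Psi_C$, and $\ddiv\Psi_C=u_C$ identically. On each of the five domains $x_C+r_CO_i$, the fields $\Psi$ and $\Psi_C$ have the same Cauchy data. Integrating by parts, we find that $u$ and $u_C$ have the same integrals against $\Pol_1$ there. Now \eqref{mom} gives \eqref{flux}.
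\end{proof}

A \emph{cascade} of charge $(\Phi,z)$, $\Phi>0$, is a pair $(u,A)=(\sum u_C\chi_C,\bigcup C)$ built as follows. Start with a frame with $\Phi_C=\Phi$, $x_C=z$ and $|r_C|=\Phi^\beta$. Then place in the $i$-th hole of every frame $C$ one frame $C'$ with
\[
\Phi_{C'}=\kappa\Phi_C,\qquad x_{C'}=x_C+r_Cz_i,\qquad|r_{C'}|=\rho|r_C|.
\]
The signs of the $r_C$ are arbitrary. The energy of a cascade is $\sum_j(4\rho)^jc_*\Phi^\beta=G\Phi^\beta$.

A \emph{unit cascade} is one of charge $(1,0)$. Let $\mathcal B_j$ be the family of the $4^j$ balls of radius $\rho^j$ around the centers of its frames of generation $j$. Since $\{z_i\}=\{-z_i\}$, this family does not depend on the signs. In each of these balls the cascade is a rescaled unit cascade.

\begin{proposition}[optimality and stability of cascades]\label{stab}
An exact configuration of charge $(\Phi,z)$ has energy at least $G|\Phi|^\beta$. Suppose that the charges of a sequence of exact configurations tend to $(\Phi,z)$, $\Phi>0$, and that their energies tend to $G\Phi^\beta$. Then a subsequence of $(u_j,\chi_{A_j})$ converges in $H^m\times L^1$ to a cascade of charge $(\Phi,z)$.
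\end{proposition}

\begin{proof}
Let $V$ be the plane or a hole of a frame. Put $\Phi_V=\int_Vu$, and let $\E_V$ be the energy of the components contained in $V$. Given a frame, every other component lies in one of its holes or outside its outer curve, by indecomposability. Since the total perimeter is finite, each component is surrounded by only finitely many frames. Let $\sum'$ denote sums over the outermost frames and blocks in $V$. By \eqref{flux},
\begin{equation}\label{sum}
\int_Vu\varphi=\sideset{}{'}\sum_{\rm frames}\Phi_C\varphi(x_C)+\sideset{}{'}\sum_{\rm blocks}\int_Cu_C\varphi\qquad(\varphi\in\Pol_1).
\end{equation}
In particular $|\Phi_V|\le\sum'|\Phi_C|$, and so $|\Phi_V|^\beta\le\sum'|\Phi_C|^\beta$.

Let $G'$ be the largest number in $[0,G]$ such that $\E_V\ge G'|\Phi_V|^\beta$ for all $V$. From \eqref{cost}, \eqref{flux} and $\kappa^\beta=\rho$ we get
\begin{equation}\label{cal}
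\E_V\ge(c_*+4\rho G')\sideset{}{'}\sum_{\rm frames}|\Phi_C|^\beta+2G\sideset{}{'}\sum_{\rm blocks}|\Phi_C|^\beta\ge(c_*+4\rho G')|\Phi_V|^\beta.
\end{equation}
Hence $G'\ge c_*+4\rho G'$, that is, $G'=G$.

Along the given sequence, \eqref{cal} with $V=\R^2$ is asymptotically an equality. So the sum over blocks tends to zero, and $\sum'|\Phi_C|^\beta\to\Phi^\beta$. Moreover $|\Phi_V|\le(\max|\Phi_C|)^{1-\beta}\sum'|\Phi_C|^\beta$. It follows that one outermost frame has $|\Phi_C|\to\Phi$, while the sum of $|\Phi_C|^\beta$ over the others tends to zero. By \eqref{sum}, this frame has $\Phi_C\to\Phi$ and $x_C\to z$. Its own energy tends to $c_*\Phi^\beta$, so $|r_C|\to\Phi^\beta$. The energy in each of its holes tends to $G(\kappa\Phi)^\beta$.

We repeat the argument in the holes and pass to a diagonal subsequence on which the signs stabilize. The frames so obtained converge to those of a cascade. Finitely many of them carry all but an arbitrarily small part of the energy. The remaining components therefore contribute arbitrarily little to $\int|\nabla^mu_j|^2$ and, by the isoperimetric inequality, to the area.
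\end{proof}

\begin{lemma}[a cascade of finite Dirichlet energy]\label{model}
Let $(u_*,A_*)$ be the unit cascade with all $r_C>0$. There is $v_*\in H^1_{\rm loc}(\R^2)$ with $L_{A_*}\nabla v_*=0$, $U_*=\nabla^{m-1}u_*$, and $v_*=(0,\nabla^{m+1}\Gamma)$ outside $B_{7/10}$.
\end{lemma}

\begin{proof}
Take a field $\Psi$, smooth off the points $z_i$, which equals $\Psi_0$ near $\overline S$, $\Gamma$ near $\R^2\setminus B_{7/10}$, and $\kappa\Gamma(\cdot-z_i)$ near $\overline B_{1/4}(z_i)$. On each of the five rings $B_{7/10}\setminus\overline O_0$ and $O_i\setminus\overline B_{1/4}(z_i)$, the function $\ddiv\Psi$ lies in $H_0^m$. By \eqref{mom} it is orthogonal to $\Pol_1$ there. Using \eqref{bog}, we correct $\Psi$ so that $\ddiv\Psi=0$ on the rings.

Put $g[P]=P\chi_S$ for $P\in I$. For $P$ in the chosen complement put $g[P]=\zeta P$, where $\zeta=1$ on $S$ and $\zeta\in C_c^\infty(B_{7/10}\setminus\bigcup\overline B_{1/4}(z_i))$. Then $v^0=(g,\nabla^{m+1}\Psi)$ satisfies $L_S\nabla v^0=0$ a.e.

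Define $v_*=v^0$ outside $\bigcup B_\rho(z_i)$, and recursively $v_*(x)=\rho^{1/2}v_*((x-z_i)/\rho)$ in $B_\rho(z_i)$. The definitions match near $\partial B_\rho(z_i)$ because $\kappa=\rho^{m+3/2}$. Generation $j$ contributes $O((4\rho)^j)$ to the squared $H^1$ norm. The residual Cantor set is $\mathcal H^1$-null, hence removable for $H^1$.
\end{proof}

\section{The size of the singular set: proof of Theorem \ref{sharp}}\label{size}

For the materials \eqref{Q}, the functional \eqref{vec} on a set $X$ is the sum of
\[
\E(X)=a\int_X|\nabla U|^2+\Per(A;X)\qquad\text{and}\qquad\W(X)=\int_X\Lambda|L_A\nabla v|^2+\e|\nabla v|^2.
\]
The rescaling $(r^{-1/2}v(x+r\,\cdot),(A-x)/r)$ divides both by $r$ and preserves minimality.

Let $\An=B\setminus\overline B_{3/4}$, and let $\delta\in(0,1/100)$ be a small absolute constant. We say that $(v,A)$ is \emph{close} in $B$ if, for some unit cascade $(u_c,A_c)$,
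\begin{equation}\label{close}
\|\nabla U-\nabla^mu_c\|_{L^2(B)}+|(A\Delta A_c)\cap B|+\Per(A;\An)<\delta,\qquad\Per(A;B)<G.
\end{equation}
Closeness in other balls is defined by rescaling. It is essential that the constant $C_0$ below does not depend on $\rho$.

\begin{lemma}[comparison]\label{comp}
There are an absolute constant $C_0\ge1$ and constants $C_1=C_1(\rho)$ and $\Lambda_0=\Lambda_0(\rho,\e)$ with the following property. Let $\Lambda\ge\Lambda_0$, and let $(v,A)$ be a minimizer in $B$ which is close and has $\W(B)\le1$. Then there are $t\in(9/10,1)$ and an exact configuration $(\bar v,\bar A)$ in $B_t$, of charge $(\Phi,z)$ with $|\Phi^\beta-1|+|z|\le1/50$, such that after adding a constant to $v$,
\begin{gather}
\|v-\bar v\|_{L^2(B_t)}+|(A\Delta\bar A)\cap B_t|\le\e,\qquad\E(\bar v,\bar A)\le\E(B_t)+\e,\label{c1}\\
\E(B_t)+\W(B_t)\le G\Phi^\beta+C_0\omega+C_1\e,\qquad\text{where }\omega=\W(\An)+\Lambda\|\curl h\|_{L^1(B)}^2.\label{c2}
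\end{gather}
\end{lemma}

\begin{proof}
Fix $\e$, and let $(v_j,A_j)$ satisfy the hypotheses with $\Lambda_j\to\infty$. It suffices to prove the conclusion along a subsequence. Note that $\omega_j\le1+\pi$. In this proof $C$ denotes absolute constants. This is possible because $m$ is fixed and all operations on $g$ act on each coordinate separately.

\medskip\noindent\textbf{A potential for $h_j$.} Let $b_j=\mathsf N*(\chi_B\curl h_j)$. Then $h_j=\nabla^{m+1}\Psi_j+b_j$ in $B$, and $b_j\to0$ in $H^1(B)$. Let $\An'=B\setminus\overline B_{4/5}$. Splitting $\curl h_j$ into its parts in $\An$ and in $B_{3/4}$, and using the smoothness of $\mathsf N$ for the latter, we get
\begin{equation}\label{b}
\Lambda_j\|b_j\|_{H^1(\An')}^2\le C\omega_j.
\end{equation}
Put $u_j=\ddiv\Psi_j$, so that $\nabla^mu_j=\nabla U_j-\nabla\tr b_j$.

\medskip\noindent\textbf{A good circle.} By \eqref{close} and slicing, both traces of $\chi_{A_j}$ vanish on $\partial B_t$ for all $t\in(9/10,1)$ outside a set of measure $2\delta$. By the definition of $L_2$ and by \eqref{b}, a set of these radii of measure at least $1/20$ also satisfies
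\[
\Lambda_j\int_{\partial B_t}|\nabla g_j'|^2+|\nabla^mu_j|^2\le C\omega_j.
\]
Some $t$ works for infinitely many $j$, and we fix it.

Subtract constants so that $g_j'$ has mean zero on $\partial B_t$ and $g_j''$ has mean zero on $\An'$. Subtract from $\Psi_j$ a polynomial of degree at most $m+1$ so that $\|\Psi_j\|_{H^{m+2}(\An')}\le C\|\nabla^{m+2}\Psi_j\|_{L^2(\An')}$. Subtract a second such polynomial so that all derivatives of $u_j$ of order less than $m$ have mean zero on $\partial B_t$. By the trace theorem, the second polynomial can be chosen to obey the same bound. These operations change $v_j$ by a constant, and they give
\begin{equation}\label{norm}
\e\|g_j''\|_{H^1(\An')}^2+\e\|\Psi_j\|_{H^{m+2}(\An')}^2\le C\omega_j.
\end{equation}
Poincar\'e's inequality on $\partial B_t$ controls $g_j'$ in $H^1(\partial B_t)$ and the radial derivatives $\partial_r^iu_j$ in $H^{m-i}(\partial B_t)$, $i<m$. Extending these data, we find $\hat g_j$ and $\hat u_j$, vanishing in $B_{4/5}$, with $g_j'-\hat g_j\in H_0^1(B_t)$, $u_j-\hat u_j\in H_0^m(B_t)$ and
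\begin{equation}\label{hat}
\Lambda_j\big(\|\hat g_j\|_{H^1(B_t)}^2+\|\hat u_j\|_{H^m(B_t)}^2\big)\le C\omega_j.
\end{equation}

\medskip\noindent\textbf{The exact limit.} Define $(\Phi_j,y_j)$ by $\int_{B_t}(u_j-\hat u_j)\varphi=\Phi_j\varphi(y_j)$ for $\varphi\in\Pol_1$. By \eqref{close} and Poincar\'e's inequality in $H_0^m(B_t)$,
\[
|\Phi_j^\beta-1|+|y_j|\le C\delta+o(1)\le1/50,
\]
provided that $\delta$ is small. Along a subsequence, $(\Phi_j,y_j)\to(\Phi,z)$, $v_j\rightharpoonup\bar v$ in $H^1$, $\Psi_j$ converges weakly in $H^{m+2}$, and $A_j\cap B_t\to\bar A$ in measure. Since $L_{A_j}\nabla v_j\to0$ in $L^2$ and \eqref{hat} holds, $(\bar v,\bar A)$ is exact with charge $(\Phi,z)$. As $\Per(A_j\cap B_t)=\Per(A_j;B_t)$, lower semicontinuity gives \eqref{c1} for large $j$.

\medskip\noindent\textbf{The competitor.} Let $r_j=\Phi_j^\beta$. Replace $A_j\cap B_t$ by $y_j+r_jA_*\subset B_{3/4}$, and replace $v_j$ in $B_{4/5}$ by $r_j^{1/2}v_*((\cdot-y_j)/r_j)$. The cost in $B_{4/5}$ is at most $G\Phi_j^\beta+C(\rho)\e$. Near $\partial B_{4/5}$ the new field is $(0,\Phi_j\nabla^{m+1}\Gamma(\cdot-y_j))$.

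It remains to fill the ring $V=B_t\setminus\overline B_{4/5}$. Fix a cut-off $\zeta$ which vanishes near $\overline B_{4/5}$ and equals $1$ outside $B_{0.89}$. Put
\[
\Psi'=\zeta\Psi_j+(1-\zeta)\Phi_j\Gamma(\cdot-y_j).
\]
Then $\hat u_j-\ddiv\Psi'\in H_0^m(V)$. This function is orthogonal to $\Pol_1$, because
\[
\int_V\varphi\ddiv\Psi'=\int_{B_t}u_j\varphi-\Phi_j\varphi(y_j)=\int_V\hat u_j\varphi\qquad(\varphi\in\Pol_1).
\]
By \eqref{bog} there is $\tilde\Psi\in\Psi'+H_0^{m+2}(V)$ with $\ddiv\tilde\Psi=\hat u_j$. By \eqref{norm} and \eqref{hat} it satisfies $\e\|\tilde\Psi\|_{H^{m+2}(V)}^2\le C\omega_j+C\e$. In $V$ we use
\[
\tilde v=\big(\hat g_j,\ \zeta g_j'',\ \nabla^{m+1}\tilde\Psi+\zeta b_j\big),
\]
which has the right traces on both circles. The ring lies in the second phase, and
\[
L_2\nabla\tilde v=\big(\curl(\zeta b_j),\ \nabla\hat g_j,\ \nabla^m\hat u_j+\nabla\tr(\zeta b_j)\big).
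\]
By \eqref{b}--\eqref{hat}, the competitor has $\W(V)\le C\omega_j+C\e$ and $\E(V)\le Ca\omega_j/\Lambda_j\to0$. No perimeter is created on $\partial B_t$. Minimality now gives \eqref{c2} for large $j$.
\end{proof}

The next step is Widman's hole-filling trick \cite{Wi}. Put $\theta_0=16C_0/(16C_0+1)$, and fix an integer $j_0\ge1$ with $4\pi C_04^{-j_0}\le1$.

\begin{corollary}[decay of $\W$]\label{fill}
Under the hypotheses of Lemma \ref{comp}, the union $X$ of the balls of $\mathcal B_{j_0}$ satisfies $\W(X)\le\theta_0\W(B)+C_2\e$, where $C_2=C_2(\rho)$.
\end{corollary}

\begin{proof}
By Proposition \ref{stab} and \eqref{c1}, $\E(B_t)\ge G\Phi^\beta-\e$. So \eqref{c2} gives $\W(X)\le C_0\omega+(C_1+1)\e$. We have $X\subset B_{3/4}$ and $|X|\le\pi4^{-j_0}\le1/(4C_0)$. By the Cauchy--Schwarz inequality, $\omega\le(1+2\pi)\W(B\setminus X)+2|X|\W(X)$. Hence $\W(X)\le16C_0\W(B\setminus X)+2(C_1+1)\e$. Add $16C_0\W(X)$ to both sides.
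\end{proof}

\begin{lemma}[persistence of closeness]\label{pers}
For every $J$ there is $\eta\in(0,\rho^J/2)$ with the following property. Let $\e\le\eta$ and $\Lambda\ge\Lambda_0$, and let $(v,A)$ be a minimizer which is close in $B$ and has $\W(B)\le\eta$. Then there are $r,z$ with $|r-1|+|z|\le1/50$ such that $(v,A)$ is close in every ball of $z+r\mathcal B_i$, $1\le i\le J$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples $(v_j,A_j)$ with $\eta_j\to0$, and apply Lemma \ref{comp} to each. We may assume that the charges converge to some $(\Phi,z)$. By \eqref{c1} and \eqref{c2}, the energies of the exact configurations tend to $G\Phi^\beta$. By Proposition \ref{stab} they subconverge to a cascade $(u_\infty,A_\infty)$, which is supported in $B_{3/4}$.

By \eqref{c1}, $U_j\to\nabla^{m-1}u_\infty$ in $L^2(B_{9/10})$ and $A_j\to A_\infty$ in measure there. By \eqref{c2}, $\limsup\E(B_{9/10})$ is at most the energy of the cascade. Both terms of $\E$ are lower semicontinuous, so both converge. Hence $\nabla U_j$ converges strongly in $L^2(B_{9/10})$, and the perimeter measures converge weakly$^*$ there. A unit cascade has perimeter less than $G$ and none in $\overline\An$. So \eqref{close} holds for large $j$ in all the balls in question, with $r=\Phi^\beta$. This is a contradiction.
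\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let first $N=2$ and $s<1$. Since $\theta_0$ and $j_0$ are absolute, we can choose $\rho<1/4$ with
\[
(4\rho)^{j_0}>\theta_0,\qquad\frac{\log4}{\log(1/\rho)}>s.
\]
Next choose $J=1+\nu j_0$, with $\nu$ a large integer, such that
\begin{equation}\label{J}
\theta_0^\nu\le\frac{(4\rho)^J}8,\qquad\frac{\log(4^J/2)}{\log(2\rho^{-J})}>s.
\end{equation}
Take $\eta$ from Lemma \ref{pers}. We require $\e\le\eta$, $2C_2\e/(1-\theta_0)\le\eta(4\rho)^J/8$, and $\Lambda\ge\Lambda_0$. Given a minimizer, call a ball $B_r(x)$ \emph{good} if the minimizer is close in it and $\W(B_r(x))\le\eta r$.

\medskip\noindent\textbf{A first good ball.} Minimize $\int_BQ_A(\nabla v)+\Per(A)$ among $v\in v_*+H_0^1(B)$ and $A\subset B$. A minimizer exists by the direct method. By Lemma \ref{model}, the minimum is at most $G+C(\rho)\e$.

As $\Lambda\to\infty$ with $\e$ fixed, minimizers subconverge to a pair with $L_{\bar A}\nabla\bar v=0$. If we extend $\bar v$ by $v_*$, then $\bar h$ is curl-free in the plane. So $\bar h=\nabla^{m+1}\Psi$ with $\Psi=\Gamma$ outside $B$, and the limit is an exact configuration of charge $(1,0)$. For large $\Lambda$ we thus have \eqref{c1} with $t=1$ and with the full perimeter of $A$. Proposition \ref{stab} then gives $\W(B)\le(C(\rho)+1)\e$. The proof of Lemma \ref{pers}, with $B$ in place of $B_{9/10}$, shows that the minimizer is close in $B$ if $\e$ is small. We fix $\e$, then $\Lambda$, and a minimizer $(v,A)$ for which $B$ is good.

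\medskip\noindent\textbf{Good balls reproduce.} Take a good ball and rescale it to $B$. Let $r,z$ be given by Lemma \ref{pers}, and let $W_i$ be the value of $\W$ on the union of the balls of $z+r\mathcal B_i$. For $1\le i\le J$, each of these balls satisfies the hypotheses of Lemma \ref{comp} after rescaling, because $\eta\le r\rho^i$. Summing Corollary \ref{fill} over them gives
\[
W_{i+j_0}\le\theta_0W_i+C_2\e r(4\rho)^i\le\theta_0W_i+2C_2\e.
\]
Since $W_1\le\eta$, we obtain
\[
W_J\le\theta_0^\nu\eta+\frac{2C_2\e}{1-\theta_0}\le\frac{\eta(4\rho)^J}4.
\]
A ball of $z+r\mathcal B_J$ which is not good contributes more than $\eta\rho^J/2$ to $W_J$. So at least $4^J/2$ of these balls are good. They lie in $B_{3/4}$, their radii are between $\rho^J/2$ and $2\rho^J$, and their mutual distances are at least $c\rho^J$.

\medskip\noindent\textbf{The Cantor set.} Iterate this selection, keeping $4^J/2$ balls in each selected ball. Let $\mathcal K$ be the limit set. The $(4^J/2)^i$ balls of stage $i$ have mutual distances at least $c(\rho^J/2)^i$. Giving them equal mass, we deduce from the mass distribution principle and \eqref{J} that $\dim_{\mathcal H}\mathcal K>s$.

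Let $x\in\mathcal K$. There are arbitrarily small good balls $B_r(y)$ with $x\in\overline B_{3r/4}(y)$. By \eqref{close}, both phases have positive area in each of them, so $x\in\partial A$. Suppose that $x\in\partial^*A$. Then the sets $(A-y)/r$ subconverge to a half-plane whose boundary meets $\overline B_{3/4}$. Such a half-plane covers an area larger than $1/5$ of $\An$, whereas \eqref{close} allows at most $\delta$. Hence $\mathcal K\subset\Sigma$.

\medskip\noindent\textbf{Higher dimensions.} Write $x=(x',x'')\in\R^2\times\R^{N-2}$ and use the forms $Q_i(\nabla_{x'}v)+|\nabla_{x''}v|^2$. The energy of a competitor is at least the integral in $x''$ of the planar energies of its slices. For $(v(x'),A\times\R^{N-2})$ equality holds. This pair is therefore a minimizer, and its singular set contains $(\mathcal K\times\R^{N-2})\cap B_1$.
\end{proof}

\section{Glossary of constants}

The constants in the proof of Theorem \ref{sharp} are chosen in the order of the table.

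\begin{center}
\begin{tabular}{|l|l|l|}\hline
Constant&Dependence&Description\\\hline
$m,\beta,q,c_*$&absolute&shape and cost of a frame\\
$\delta,C_0,\theta_0,j_0$&absolute&closeness and hole filling\\
$\rho,\kappa,G$&$s$&ratios and energy of a cascade\\
$K,a,n,d,C_1,C_2$&$\rho$&the constraints and the comparison\\
$J,\eta$&$\rho,s$&step and threshold of the iteration\\
$\e$&$\rho,J,\eta$&weight of the Dirichlet term\\
$\Lambda$&$\rho,\e$&weight of the constraints\\\hline
\end{tabular}
\end{center}

\end{document}
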